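# Error quantiles and minimax $L^p$ rates, uniform in the index, for the conditional density in the single functional index model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the conditional density of a real response $Y$ given a projection $\langle\theta,X\rangle$ of a Hilbertian covariate, simultaneously for all $\theta$ in a bounded set. The data are i.i.d., the kernels are smooth, and we assume small-ball and Hölder conditions with exponents at most one. For every $m$ for which the bound is small, we show that the entropy term in the error of the kernel estimate can be divided by $m$ outside $m-1$ smoothing windows. The case $m=1$ sharpens the uniform almost complete rate of Attaoui, Laksaci and Ould Saïd.

For small-ball probabilities of linear order, we then build one estimate that controls all quantiles of the error without knowing the smoothness. When $X$ is bounded and the index ranges over a Sobolev ellipsoid or a Hilbert ball, this estimate is minimax in order for the supremum over $\theta$ of the $L^p$ error, for all $1\le p\le\infty$ at once. A logarithmic gap may remain at one value of $p$.

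**Key words:** Conditional density, single functional index, almost complete convergence, minimax rate, adaptive estimation.

## 1 Introduction

The single functional index model explains a response through one projection of a curve. It was introduced for regression by Ferraty et al. (2003), and Aït-Saïdi et al. (2008) selected the direction by cross-validation. Since the direction is usually chosen from the data, one needs error bounds that hold for all directions together.

For the conditional density, such a bound is Theorem 3.2 of Attaoui, Laksaci and Ould Saïd (2011), cited below as ALO. It follows the method of Ferraty et al. (2010), and its stochastic term is

$$\sqrt{\frac{\log d_n^{S}+\log d_n^{\Theta}}{n\,h_H\,\phi(h_K)}}.\tag{1}$$

Here $h_K,h_H$ are the bandwidths and $\phi$ is a small-ball function. The numbers $d_n^S,d_n^\Theta$ count the balls of radius $O(\log n/n)$ that cover the curves and the directions.

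Later work treats missing responses (Mekki et al., 2021), censoring (Kadiri et al., 2022) and uniformity in the smoothing parameter (Novo et al., 2019; Bouzebda, 2024). In related problems, Maillard (2025) obtains sup-norm minimax rates for a Euclidean single-index density. Boedihardjo (2024) controls all projections of an empirical measure on a Hilbert space in Wasserstein distance. To our knowledge, none of these works determines how the cost of uniformity in the direction is distributed over the evaluation points.

The bound (1) charges the whole entropy at every point. We show that, for each direction, the whole entropy is needed only on a small set.

* Theorem 3.1 removes $\log d_n^S$ and replaces $\log d_n^\Theta$ by a quantity that is finite for every bounded set of directions. It then divides this quantity by $m$ outside $m-1$ windows.
* Theorem 3.2 gives a data-driven estimate that achieves, at every error quantile, the bound of Theorem 3.1 with the bandwidths suited to that quantile. It requires $\phi(h)=h$.
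* Theorem 3.3 gives matching lower bounds for bounded covariates and ellipsoids of directions. In an explicit range of $L^p$ losses, estimating the conditional densities of infinitely many projections is no harder, in order, than estimating one.

Two groups of ideas are borrowed. The first is the PAC-Bayesian use of Gaussian perturbations of a direction (Langford and Shawe-Taylor, 2002; Catoni and Giulini, 2017). Removing such a perturbation by means of second derivatives is also studied by Lemire Paquin et al. (2026). The second is bandwidth selection by pairwise comparisons (Kerkyacharian et al., 2001; Goldenshluger and Lepski, 2011). We combine it with a truncation step akin to the one Schmidt-Hieber (2015) used to adapt to all $L^p$ losses in regression.

Section 2 describes the model and Section 3 states the results. Applications are discussed in Section 4, and the remaining proofs are in Section 5.

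## 2 Model

Let $(X_i,Y_i)_{1\le i\le n}$, $n\ge3$, be independent copies of $(X,Y)\in\mathcal F\times\mathbb R$, where $\mathcal F$ is a separable Hilbert space. Let $\Theta$ and $S$ be bounded subsets of $\mathcal F$, and let $\mathcal C\subset\mathbb R$ be compact.

Put $Z_\theta=\langle\theta,X\rangle$, and let $f_\theta(z,y)$ be the conditional density of $Y$ at $y$ given $Z_\theta=z$. Under the single-index hypothesis, one of the $f_\theta$ gives the law of $Y$ given $X$. Our upper bounds do not need this hypothesis, and the laws used in our lower bounds satisfy it.

We write $\eta=(h,g)$ for the bandwidths $(h_K,h_H)$. The kernel estimate is

$$\hat f_{\theta,\eta}(z,y)=\frac{\sum_{i}K\big((z-\langle\theta,X_i\rangle)/h\big)\,H\big((y-Y_i)/g\big)}{g\sum_{i}K\big((z-\langle\theta,X_i\rangle)/h\big)},\qquad 0/0=0 .$$

At $z=\langle\theta,x\rangle$ this is the estimate of ALO. Let $I_\theta$ be the closure of $\{\langle\theta,x\rangle:x\in S\}$, and put $Q_\theta=I_\theta\times\mathcal C$. A bound on $Q_\theta$ is thus a bound for all $(x,y)\in S\times\mathcal C$. We fix $B\ge1$ such that every $Q_\theta$ lies in $[-B,B]^2$.

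A *cell* is a rectangle $[jh,(j+1)h]\times[kg,(k+1)g]$ with $j,k\in\mathbb Z$.

## 3 Main results

The letters $c,C$ denote positive constants that do not depend on $n$, $\theta$, the bandwidths, or the parameters $m,t$ used below. We put $\ell(t)=1+\max\{0,\log(1/t)\}$. The notation $|\{\cdots\}|$ means the Lebesgue measure of a subset of $Q_\theta$. All upper bounds fail with probability $O(n^{-2})$, so they hold almost completely (a.co.).

### 3.1 Uniform almost complete convergence outside few cells

We assume the following, for some constants $C_0,L>0$ and $\bar h,b_1,b_2\in(0,1]$.

**(A1)** There is a positive nondecreasing function $\phi$ with $\phi(2h)\le C_0\phi(h)$ such that, for all $\theta\in\Theta$ and $z\in I_\theta$,
$$\mathbb P(|Z_\theta-z|\le h)\le C_0\phi(h)\quad(h>0),\qquad \mathbb P(|Z_\theta-z|\le h)\ge \phi(h)/C_0\quad(0<h\le\bar h).$$

**(A2)** For all $\theta\in\Theta$ we have $f_\theta\le C_0$ and, on $Q_\theta+[-\bar h,\bar h]^2$,
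$$|f_\theta(z,y)-f_\theta(z',y')|\le L\big(|z-z'|^{b_1}+|y-y'|^{b_2}\big).$$

**(A3)** The kernels $K\in C^3(\mathbb R)$ and $H\in C^1(\mathbb R)$ are nonnegative and vanish outside $[-1,1]$. Moreover $K>0$ on $(-1,1)$ and $\int H=1$.

Let $R=R_n>0$ be any number with $\mathbb P(\|X\|>R)\le n^{-3}$. When $X$ is bounded we take $R$ constant. Let $N(\varepsilon)\le\infty$ be the smallest number of closed balls of radius $\varepsilon$ that cover $\Theta$. Define

$$D(h)=\log n+\inf_{\varepsilon>0}\Big\{\log N(\varepsilon)+\frac{R^2\varepsilon^2}{h^2}\Big\},\qquad 
\sigma_\eta(m)=\sqrt{\frac{\ell(mhg)+D(h)/m}{n\,g\,\phi(h)}},$$

and $\beta(\eta)=L(h^{b_1}+g^{b_2})$.

*Comments on the assumptions.* (A1) and (A2) are versions of (U1) and (U2) of ALO, written in the variable $z$. We add the doubling of $\phi$ and a global bound on $f_\theta$. Our kernels are more restricted than theirs; $K(u)=(1-u^2)_+^4$ is allowed. On the other hand, neither $S$ nor $\Theta$ has to be compact, since $D(h)\le\log n+CR^2h^{-2}$ in all cases. Note also that

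$$D(h')\le D(h)\le (h'/h)^2D(h')\qquad(h\le h').\tag{2}$$

**Theorem 3.1** *Under (A1)–(A3), there is a constant $C_1$, depending only on $C_0,B,K,H$, with the following property. For each $\eta\in(0,\bar h]^2$, with probability at least $1-Cn^{-2}$, for all $\theta\in\Theta$ and all integers $m\ge1$ such that $C_1\sigma_\eta(m)\le1$,*

$$|\hat f_{\theta,\eta}-f_\theta|\le\beta(\eta)+C_1\sigma_\eta(m)\quad\text{on }Q_\theta\text{, outside at most }m-1\text{ cells.}$$

The exceptional cells depend on $\theta$, $m$ and the sample. Taking $m=1$ and then $m=\lceil D(h)/\log n\rceil$ gives the next statement.

**Corollary 3.1** *Assume (A1)–(A3), $hg\ge1/n$ and $D(h)/(ng\phi(h))\to0$. Then*

$$\sup_{\theta\in\Theta}\sup_{Q_\theta}|\hat f_{\theta,\eta}-f_\theta|=O(h^{b_1})+O(g^{b_2})+O_{a.co.}\Bigg(\sqrt{\frac{D(h)}{ng\phi(h)}}\Bigg).\tag{3}$$

*After at most $D(h)/\log n$ cells are removed from each $Q_\theta$, (3) holds with $\log n$ in place of $D(h)$.*

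The second assertion says that the pointwise rate of ALO (their Theorem 3.1) holds in all directions at once, outside the removed cells.

**Remark 3.1** Suppose that $\phi(h)=O(h)$ and $R_n=O(\log n)$. The latter can be arranged whenever $\|X\|$ has an exponential moment. Condition (U5) of ALO implies $\log(d_n^Sd_n^\Theta)\ge c\log n$ and $ng\phi(h)\ge\log n\cdot\log(d_n^Sd_n^\Theta)$. In particular $hg\ge c(\log n)^2/n$. Taking their covering radius as $\varepsilon$ gives $D(h)\le\log n+\log d_n^\Theta+C$. So Corollary 3.1 applies, and (3) implies the rate (1).

**Proof of Theorem 3.1.** Write $\hat f_{\theta,\eta}=\hat f_N/\hat f_D$, where

$$\hat f_N=\frac1{ng\phi(h)}\sum_iK\Big(\frac{z-\langle\theta,X_i\rangle}h\Big)H\Big(\frac{y-Y_i}g\Big),\qquad \hat f_D=\frac1{n\phi(h)}\sum_iK\Big(\frac{z-\langle\theta,X_i\rangle}h\Big).$$

Put $\bar f_{\theta,\eta}=\mathbb E\hat f_N/\mathbb E\hat f_D$ and $\Delta_\theta=|\hat f_N-\mathbb E\hat f_N|+|\hat f_D-\mathbb E\hat f_D|$. Where $\hat f_D>0$,

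$$\hat f_{\theta,\eta}-\bar f_{\theta,\eta}=\frac{(\hat f_N-\mathbb E\hat f_N)-\bar f_{\theta,\eta}\,(\hat f_D-\mathbb E\hat f_D)}{\hat f_D}.\tag{4}$$

The event $\Omega_0=\{\max_i\|X_i\|\le R\}$ has probability at least $1-n^{-2}$. The theorem therefore follows from the three lemmas below, all stated under (A1)–(A3). ∎

**Lemma 3.1** *There is an event $\Omega_\eta$ of probability at least $1-Cn^{-3}$ such that, on $\Omega_0\cap\Omega_\eta$, for all $\theta\in\Theta$, all $m\ge1$ and every family $J$ of $m$ cells meeting $Q_\theta$,*

$$\frac1m\sum_{\square\in J}\sup_{\square}\Delta_\theta\le C\big(\sigma_\eta(m)+\sigma_\eta(m)^2\big).$$

*The constant depends only on $C_0,B,K,H$.*

**Lemma 3.2** *For a suitable $C_1$, the following holds on $\Omega_0\cap\Omega_\eta$ for all $\theta\in\Theta$. If $C_1\sigma_\eta(m)\le1$, then $|\hat f_{\theta,\eta}-\bar f_{\theta,\eta}|\le C_1\sigma_\eta(m)$ on $Q_\theta$ outside at most $m-1$ cells.*

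**Lemma 3.3** *Let $\eta\vee\eta'$ be the coordinatewise maximum of $\eta,\eta'\in(0,\bar h]^2$. On $Q_\theta$,*
$$|\bar f_{\theta,\eta}-f_\theta|\le\beta(\eta),\qquad|\bar f_{\theta,\eta\vee\eta'}-\bar f_{\theta,\eta'}|\le2\beta(\eta).$$

### 3.2 One estimate for all error quantiles

From now on $\phi(h)=h$. For an estimate $F=(F_\theta)_{\theta\in\Theta}$ and $t\ge0$, define

$$q(F,t)=\sup_{\theta\in\Theta}\ \inf\big\{\lambda\ge0:\ |\{|F_\theta-f_\theta|>\lambda\}|\le t\big\}.$$

This is the uniform error after a set of measure $t$ has been discarded for each direction. At $t=0$ it is the loss of ALO, with an essential supremum.

The best bandwidths in Theorem 3.1 depend on the discarded measure, so we combine several bandwidths. Let $j_n=\lfloor\log_2n\rfloor$, $\lambda_j=2^{-j}$ and $\mathcal H=\{\bar h2^{-i}:0\le i\le j_n\}^2$. Fix $A\ge\max(3C_1^2,12B^2)$ and put

$$t_\eta(\lambda)=\frac{A\,D(h)}{n\lambda^2}+A\exp\Big(-\frac{nhg\lambda^2}A\Big),\qquad \tau_\eta(\lambda)=t_\eta(\lambda)\,\mathbf 1\{t_\eta(\lambda)>hg\}.$$

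For each $\theta$, the construction has two steps.

*Selection.* Call $\eta\in\mathcal H$ admissible at level $j$ if

$$\big|\{|\hat f_{\theta,\eta\vee\eta'}-\hat f_{\theta,\eta'}|>4\lambda_j\}\big|\le2\tau_{\eta'}(\lambda_j)\quad\text{for all }\eta'\in\mathcal H.$$

The smallest pair in $\mathcal H$ is always admissible. Let $\hat\eta_j$ minimize $\tau_\eta(\lambda_j)$ among the admissible pairs, with ties broken in a fixed order.

*Truncation.* Put $F_0=\hat f_{\theta,\hat\eta_0}$. For $1\le j\le j_n$ and at each $(z,y)$, let $F_j$ be the point of $[F_{j-1}-30\lambda_j,F_{j-1}+30\lambda_j]$ closest to $\hat f_{\theta,\hat\eta_j}$. The final estimate is $\tilde f_\theta=F_{j_n}$.

The construction uses $A$, $\bar h$ and $D$. It does not use $b_1$, $b_2$, $L$ or $t$.

Put $s=1/b_1+1/b_2$, and let $\rho_n(t)$ be the positive root of

$$n\rho^2=\frac{\ell(t\vee\rho^s)}{\rho^s}+\frac{D(\rho^{1/b_1})}{t\vee\rho^s}.\tag{5}$$

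By (2), the right side is positive, continuous and nonincreasing in $\rho$. So the root exists and is unique.

**Theorem 3.2** *Assume (A1)–(A3) with $\phi(h)=h$, and $\rho_n(0)\to0$. For large $n$, with probability at least $1-Cn^{-2}$,*

$$q(\tilde f,t)\le C\rho_n(t)\quad\text{for all }t\in[0,1].$$

The proof rests on the following oracle inequality.

**Lemma 3.4** *Assume (A1)–(A3) with $\phi(h)=h$. On $\Omega_0\cap\bigcap_{\eta\in\mathcal H}\Omega_\eta$, for all $\theta\in\Theta$, all $j\le j_n$ and all $\eta_0,\dots,\eta_j\in\mathcal H$ with $\beta(\eta_i)\le\lambda_i$,*

$$\big|\{|\tilde f_\theta-f_\theta|>40\lambda_j\}\big|\le5\sum_{i=0}^j\tau_{\eta_i}(\lambda_i).$$

**Proof of Theorem 3.2.** The event of Lemma 3.4 has probability at least $1-Cn^{-2}$. Put $\rho=\rho_n(t)$ and $\bar t=t\vee\rho^s$. By (5), $n^{-1/(2+s)}\le\rho\le\rho_n(0)$. Let $M\ge1$ be a large constant. For large $n$, uniformly in $t$, there is $j\in\{0,\dots,j_n\}$ with $M\rho\le\lambda_j<2M\rho$.

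For $i\le j$, choose $\eta_i=(h_i,g_i)\in\mathcal H$ such that $h_i\lambda_i^{-1/b_1}$ and $g_i\lambda_i^{-1/b_2}$ lie in $[c_*/2,c_*]$. Here $c_*\le\bar h$ is a constant small enough to ensure $\beta(\eta_i)\le\lambda_i$. This choice is possible for large $n$, because $n\rho^s\to\infty$.

Put $x_i=\lambda_i/\rho\ge M2^{j-i}$. By (2) and (5), with constants free of $M$,

$$D(h_i)\le Cn\rho^2\bar t,\qquad h_ig_i\ge c\rho^s,\qquad nh_ig_i\lambda_i^2\ge cx_i^2\,\ell(\bar t).$$

Since $\bar t\le1$, we have $e^{-x\ell(\bar t)}\le\bar te^{-x}$ for $x\ge1$. For large $M$ it follows that $t_{\eta_i}(\lambda_i)\le C\bar t/x_i^2$. Hence $\sum_{i\le j}t_{\eta_i}(\lambda_i)\le C\bar t/M^2$.

Now take $M$ large enough. If $\bar t=t$, the bound in Lemma 3.4 is at most $t$. If $\bar t=\rho^s$, then $t_{\eta_i}(\lambda_i)\le h_ig_i$ for all $i\le j$, and that bound is zero. In both cases $q(\tilde f,t)\le40\lambda_j\le80M\rho$. ∎

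### 3.3 Minimax rates

Let $\mathcal F$ have an orthonormal basis $(e_j)_{j\ge0}$. For $a\ge0$, consider the normalized directions

$$\Theta_a=\Big\{e_0+\sum_{j\ge1}\theta_je_j:\ \sum_{j\ge1}j^{2a}\theta_j^2\le\tfrac14\Big\}.$$

For $a=0$ this is a noncompact ball in an affine hyperplane. Put

$$\alpha=\frac2{2a+1},\qquad\nu=\frac\alpha{b_1},\qquad\lambda_*=n^{-1/(2+\nu+s)},$$

$$\Psi_n(t)=\min\Big\{\lambda_*,\ \Big(\frac{\ell(t)}n\Big)^{1/(2+s)}+(nt)^{-1/(2+\nu)}\Big\},\qquad\Psi_n(0)=\lambda_* .$$

**Theorem 3.3** *(i) Assume (A1)–(A3) with $\phi(h)=h$, $\|X\|\le1$ and $\Theta\subset\Theta_a$. For large $n$, with probability at least $1-Cn^{-2}$,*
$$q(\tilde f,t)\le C\Psi_n(t)\quad\text{for all }t\in[0,1].$$
*This is uniform over the laws that satisfy these assumptions with given constants.*

*(ii) Take $\Theta=\Theta_a$, $S=\{\|x\|\le1/10\}$ and $\mathcal C=[0,1]$. Let $\mathcal P$ be the class of laws in (i) with $C_0=2$, $\bar h=1/8$ and given $b_1,b_2,L$. There are $c,t_0>0$ such that, for large $n$, every $t\in[0,t_0]$ and every estimate $F$,*
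$$\sup_{P\in\mathcal P}\mathbb P_P\big(q(F,t)\ge c\Psi_n(t)\big)\ge\tfrac12 .$$

**Corollary 3.2** *For $1\le p\le\infty$, put*

$$\Phi_n(p)=n^{-\frac1{2+s}}+n^{-\frac1{2+\nu}}+n^{-\frac{1+s/p}{2+\nu+s}}.$$

*Under the assumptions of Theorem 3.3(i), for $p\ne2+\nu$,*

$$\sup_{\theta\in\Theta}\|\tilde f_\theta-f_\theta\|_{L^p(Q_\theta)}=O_{a.co.}(\Phi_n(p)).$$

*For $p=2+\nu$ this holds with the second term of $\Phi_n(p)$ multiplied by $(\log n)^{1/p}$. In the setting of Theorem 3.3(ii), for every $p$ and large $n$, every estimate has loss at least $c\Phi_n(p)$ with probability at least $1/2$ under some law of $\mathcal P$.*

**Remark 3.2** For $p<\infty$, the first term of $\Phi_n(p)$ is the usual rate for a single known direction. If $\nu<s$, uniformity over $\Theta_a$ leaves this rate unchanged exactly when $p\le s(2+s)/\nu$. Consider $b_1=b_2=1$.

* For $a=2$, the bound of ALO is at best $n^{-1/8}$ up to logarithms, because $\log d_n^\Theta\ge c(n/\log n)^{1/2}$. The minimax rate is $n^{-5/22}$ for $p=\infty$, and $n^{-1/4}$ for all $p\le20$.
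* For $a=0$, the covering number in (1) is infinite. The minimax rate is $n^{-1/4}$ for $p<4$, and $n^{-(1+2/p)/6}$ for $p>4$.

The lower bounds are worst-case statements over the law of $X$. A particular design may allow faster rates.

## 4 Some applications and comments

Throughout this section we work under the assumptions of Theorem 3.3(i).

### 4.1 The conditional mode

Suppose there are $j>0$ and points $M_\theta(z)\in\mathcal C$ such that
$$f_\theta(z,M_\theta(z))-f_\theta(z,y)\ge c|y-M_\theta(z)|^j\quad\text{for all }\theta\in\Theta,\ (z,y)\in Q_\theta.$$
Put $\delta_n=(\log n/n)^{1/(2+s)}$ and $\eta=(h,g)=(\delta_n^{1/b_1},\delta_n^{1/b_2})$. Let $\hat M_\theta(z)$ maximize $\hat f_{\theta,\eta}(z,\cdot)$ over $\mathcal C$.

**Corollary 4.1** *For large $n$, with probability at least $1-Cn^{-2}$, for every $\theta\in\Theta$ we have $|\hat M_\theta-M_\theta|\le C\delta_n^{1/j}$ on $I_\theta$, outside a set of length at most $C(h+h^{1-\alpha}/\log n)$. This length tends to zero when $a\ge1/2$.*

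**Proof.** Apply Theorem 3.1 with $m=\lceil D(h)/\log n\rceil$. The exceptional cells project onto a set of length at most $hD(h)/\log n$, and $D(h)$ is bounded in (11) below. For all other $z$, the error is at most $C\delta_n$ uniformly in $y\in\mathcal C$. Hence $c|\hat M_\theta(z)-M_\theta(z)|^j\le2C\delta_n$. ∎

### 4.2 Prediction with an estimated index

By (A1), an interval of length $l$ that meets $I_\theta$ has $Z_\theta$-probability at most $C_0l$. So on $I_\theta$ the law of $Z_\theta$ is at most $C_0$ times Lebesgue measure.

Let $\hat\theta\in\Theta$ be any index computed from the same sample, and let $(X,Y)$ be a new observation. Corollary 3.2 gives

$$\mathbb E\Big[\mathbf 1\{Z_{\hat\theta}\in I_{\hat\theta}\}\int_{\mathcal C}|\tilde f_{\hat\theta}-f_{\hat\theta}|(Z_{\hat\theta},y)\,dy\ \Big|\ \text{sample}\Big]=O_{a.co.}(\Phi_n(1)).$$

If $\nu\le s$, predictive probabilities of subsets of $\mathcal C$, given the selected projection, are thus estimated on average at the known-index rate. No sample splitting is needed.

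### 4.3 On the estimation of the functional index

ALO suggest estimating the index by maximizing a trimmed pseudo-likelihood. Suppose that $f_\theta\ge c$ on every $Q_\theta$. Theorem 3.3(i) with $t=0$ gives $\tilde f_\theta\ge c/2$ almost everywhere on $Q_\theta$ for large $n$. Therefore

$$\sup_{\theta\in\Theta}\mathbb E\Big[\mathbf 1\{(Z_\theta,Y)\in Q_\theta\}\,\big|\log\tilde f_\theta-\log f_\theta\big|(Z_\theta,Y)\ \Big|\ \text{sample}\Big]=O_{a.co.}(\Phi_n(1)).$$

The population criterion is thus approximated polynomially faster than a sup-norm bound could show. We do not derive a rate for the maximizer of the empirical criterion.

## 5 Appendix

Let $P$ be the law of $(X,Y)$, let $P_n$ be the empirical measure, and let $G$ be a standard normal variable. Fix $h$. For a measurable $\psi:\mathbb R\times\mathcal F\times\mathbb R\to[-1,1]$ and $r\in[0,1]$, put

$$T_r^\theta\psi(x,y)=\mathbb E\,\psi\big(\langle\theta,x\rangle+rh\|x\|G/R,\ x,\ y\big).$$

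**Lemma 5.1** *For $r,\gamma\in(0,1]$ there is a random variable $U=U(\psi,r,\gamma)>0$ with $\mathbb EU\le2$ such that, for all $\theta\in\Theta$,*

$$|(P_n-P)T_r^\theta\psi|\le\gamma\,PT_r^\theta|\psi|+\frac{r^{-2}D(h)+\log U}{n\gamma}.$$

**Proof.** Take coordinates in an orthonormal basis. For a real sequence $\zeta$, let $[\zeta,x]=\sum_j\zeta_jx_j$ if the series converges, and $0$ otherwise. Put $\psi_\zeta(x,y)=\psi([\zeta,x],x,y)$.

Let $\mu_\theta$ be the product of the laws $\mathcal N(\theta_j,r^2h^2/R^2)$. Under $\mu_\theta$, the variable $[\zeta,x]$ is normal with mean $\langle\theta,x\rangle$ and standard deviation $rh\|x\|/R$. Hence $\int\psi_\zeta\,d\mu_\theta(\zeta)=T_r^\theta\psi$.

Choose $\varepsilon$ with $\log N(\varepsilon)+R^2\varepsilon^2/h^2\le D(h)$. Let $\pi$ be the average of the $\mu_{\theta'}$ over the centres $\theta'$ of a minimal $\varepsilon$-cover. The Kullback–Leibler divergence satisfies $\mathrm{KL}(\mu_\theta,\mu_{\theta'})=R^2\|\theta-\theta'\|^2/(2r^2h^2)$, and $\pi\ge\mu_{\theta'}/N(\varepsilon)$. So $\mathrm{KL}(\mu_\theta,\pi)\le r^{-2}D(h)$ for all $\theta\in\Theta$.

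Put
$$\Xi_\pm(\zeta)=\pm n\gamma(P_n-P)\psi_\zeta-n\gamma^2P|\psi_\zeta|,\qquad U=\int(e^{\Xi_+}+e^{\Xi_-})\,d\pi.$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb Ee^{\Xi_\pm(\zeta)}\le1$. Thus $\mathbb EU\le2$. To conclude, apply to $\Xi_\pm$ and $\mu_\theta$ the Donsker–Varadhan inequality $\int\Xi\,d\mu\le\mathrm{KL}(\mu,\pi)+\log\int e^\Xi d\pi$, valid for bounded measurable $\Xi$. ∎

**Proof of Lemma 3.1.** Only the cells that meet $[-B,B]^2$ matter. They form at most $C/h$ columns and $C/g$ rows, and we label them $(j,k)$. Put

$$V_m=mg\phi(h),\qquad\Lambda_m=D(h)+m\ell(mhg),\qquad\sigma=\sigma_\eta(m),\qquad\gamma=\min(1,\sigma).$$

Then $\sigma^2=\Lambda_m/(nV_m)$ and $\Lambda_m\ge\log n+m$.

*Step 1: reduction to signed sums.* Parametrize the cell $(j,k)$ by $((j+u)h,(k+v)g)$ with $(u,v)\in[0,1]^2$. Insert the factor $\mathbf 1\{\|X_i\|\le R\}$ in the summands of $g\phi(h)\hat f_N$ and $g\phi(h)\hat f_D$. On $\Omega_0$ this changes neither quantity, and it changes their expectations by at most $Cn^{-3}$.

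Apply the inequality $\sup_{[0,1]}|F|\le\int_0^1(|F|+|F'|)$ in $u$ and then in $v$. On $\Omega_0$ we get

$$g\phi(h)\sum_{\square\in J}\sup_\square\Delta_\theta\le Cmn^{-3}+C\sum_{\kappa,w}\int_0^1\!\!\int_0^1\max_{\epsilon\in\{\pm1\}^J}(P_n-P)T_0^\theta\psi_0\;du\,dv,\tag{6}$$

where

$$\psi_0(z,x,y)=c_0\,\mathbf 1\{\|x\|\le R\}\sum_{(j,k)\in J}\epsilon_{jk}\,\kappa(j+u-z/h)\,w_k(y).$$

The outer sum in (6) has six terms. The function $\kappa$ is $K$ or $K'$, and $w_k(y)$ is $H(k+v-y/g)$, $H'(k+v-y/g)$ or the constant $g$. In each case

$$\sum_k|w_k|\le C,\qquad\mathbb E\big(|w_k(Y)|\ \big|\ Z_\theta\big)\le Cg.\tag{7}$$

Define $\psi_1$ like $\psi_0$, with $-(\|x\|/R)^2\kappa''$ in place of $\kappa$. Also put

$$\chi(z,x,y)=c_1\,\mathbf 1\{\|x\|\le R\}\sum_{(j,k)\in J}\mathbf 1\{|j+u-z/h|\le1\}\,|w_k(y)|.$$

At most three values of $j$ contribute at any $z$. By (7), the constants $c_0,c_1$ can therefore be chosen so that $|\psi_0|,|\psi_1|\le\chi\le1$.

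*Step 2: three properties of Gaussian smoothing.* Let $\omega\in\mathbb R$ and $\delta\in[0,1]$; below, $\delta=\|x\|/R$. Gaussian integration by parts gives
$$\frac d{dr}\mathbb E\kappa(\omega-r\delta G)=r\delta^2\,\mathbb E\kappa''(\omega-r\delta G).$$
Therefore

$$T_0^\theta\psi_0=T_1^\theta\psi_0+\int_0^1r\,T_r^\theta\psi_1\,dr.\tag{8}$$

Next, we claim that $\mathbb P(|\omega-r\delta G|\le1)\le3\,\mathbb P(|\omega-\delta G|\le1)$ for $r\in[0,1]$. We may assume $\delta>0$ and $\omega\ge0$. If $\omega\le1$, the probability on the right is at least $\mathbb P(0\le G\le1)>1/3$. If $\omega>1$, put $\omega'=(\omega-1)/\delta$. The left side is then at most $\mathbb P(G\ge\omega')$, and the probability on the right is at least
$$\mathbb P(\omega'\le G\le\omega'+2)\ge(1-e^{-2})\,\mathbb P(G\ge\omega').$$
This proves the claim, and so

$$T_r^\theta\chi\le3\,T_1^\theta\chi.\tag{9}$$

Finally, $\mathbb P(|\omega-\delta G|\le1)\le Ce^{-|\omega|}$. If the cell $(j,k)$ meets $Q_\theta$, there is $z_j\in I_\theta$ within $h$ of $(j+u)h$. By (7) and (A1), this cell contributes to $PT_1^\theta\chi$ at most

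$$Cg\,\mathbb Ee^{-|Z_\theta-z_j|/h}\le Cg\sum_{l\ge0}e^{-l}\phi((l+1)h)\le Cg\phi(h).$$

The last step uses the doubling of $\phi$. Hence, when all cells of $J$ meet $Q_\theta$,

$$PT_1^\theta\chi\le CV_m.\tag{10}$$

*Step 3: the event $\Omega_\eta$.* Consider all pairs $(J,\epsilon)$ in which $J$ consists of $m$ cells meeting $[-B,B]^2$. Their number is at most $(C/(mhg))^m\le e^{Cm\ell(mhg)}$. Define

$$W_m(u,v,r)=1+\sum_{\kappa,w}\ \operatorname*{average}_{(J,\epsilon)}\Big[U(\psi_0,1,\gamma)+U(\chi,1,\gamma)+U\big(\psi_1,r,\min(1,\gamma/r)\big)\Big].$$

This variable does not depend on $\theta$, and $\mathbb EW_m\le37$. It is jointly measurable by the formula for $U$, since the same cover can be used for all $r$. Each $U$ that appears in it satisfies $\log U\le Cm\ell(mhg)+\log W_m$.

Let $\Omega_\eta$ be the event that $\int_{[0,1]^3}W_m\le n^3e^m$ for all possible $m$. By Markov's inequality, its probability is at least $1-Cn^{-3}$. On $\Omega_\eta$, Jensen's inequality gives $\int_{[0,1]^3}\log W_m\le3\Lambda_m$.

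*Step 4: conclusion.* Let all cells of $J$ meet $Q_\theta$, and put
$$\Gamma=\gamma V_m+\frac{\Lambda_m+\log W_m(u,v,r)}{n\gamma}.$$
By Lemma 5.1 and (10),
$$|(P_n-P)T_1^\theta\psi_0|+|(P_n-P)T_1^\theta\chi|\le C\Gamma.$$

If $r\ge\gamma$, apply Lemma 5.1 with the parameter $\gamma/r$. Together with (9) and (10), it gives
$$r\,|(P_n-P)T_r^\theta\psi_1|\le C\gamma V_m+\frac{D(h)+r^2\log U}{n\gamma}\le C\Gamma.$$

If $r<\gamma$, then (9) and (10) give
$$r\,|(P_n-P)T_r^\theta\psi_1|\le3\gamma(P_n+P)T_1^\theta\chi\le C\gamma(V_m+\Gamma)\le C\Gamma.$$

These bounds hold for every sign vector $\epsilon$. Insert them in (8) and integrate over $r,u,v$. On $\Omega_\eta$, the right side of (6) is at most
$$Cmn^{-3}+C\Big(\gamma V_m+\frac{\Lambda_m}{n\gamma}\Big)\le CV_m(\sigma+\sigma^2).$$
Dividing by $V_m$ completes the proof. ∎

**Proof of Lemma 3.2.** By (A1)–(A3), on $Q_\theta$ we have $\mathbb E\hat f_D\ge c$ and $0\le\bar f_{\theta,\eta}\le C_0$. Suppose that $\sigma=\sigma_\eta(m)\le1$, and let $C$ be the constant of Lemma 3.1. By that lemma, fewer than $m$ cells meeting $Q_\theta$ have $\sup\Delta_\theta>2C\sigma$.

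If $C_1$ is large enough, $C_1\sigma\le1$ implies both $\sigma\le1$ and $2C\sigma\le c/2$. Outside the cells just described, we then have $\hat f_D\ge c/2$. By (4), $|\hat f_{\theta,\eta}-\bar f_{\theta,\eta}|\le4C(1+C_0)\sigma/c\le C_1\sigma$ there. ∎

**Proof of Lemma 3.3.** Conditioning on $Z_\theta$ gives
$$\bar f_{\theta,\eta}(z,y)=\iint f_\theta(z',y-gv)\,H(v)\,dv\,\varpi_h(dz'),$$
where $\varpi_h$ is a probability measure on $[z-h,z+h]$ that does not depend on $g$. The first bound follows from (A2).

Replacing $z'$ by $z$ changes this integral by at most $Lh^{b_1}$, and the result does not depend on $h$. So passing from a first bandwidth $h'\le h$ to $h$ changes $\bar f$ by at most $2Lh^{b_1}$, whatever the second bandwidth is. In the same way, passing from $g'\le g$ to $g$ changes $\bar f$ by at most $2Lg^{b_2}$. This gives the second bound. ∎

**Proof of Lemma 3.4.** We drop $\theta$ from the notation. We first show that

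$$|\{|\hat f_\eta-\bar f_\eta|>\lambda\}|\le\tau_\eta(\lambda)\qquad(\eta\in\mathcal H,\ 0<\lambda\le1).\tag{$*$}$$

Put $t=t_\eta(\lambda)$. If $nhg\lambda^2\le A$, then $t\ge A/e>4B^2>hg$, and $(*)$ is trivial. Otherwise $\ell(t)\le2nhg\lambda^2/A$. With $m=\lceil t/(hg)\rceil$ we get
$$\sigma_\eta(m)^2\le\frac{\ell(t)}{nhg}+\frac{D(h)}{nt}\le\frac{3\lambda^2}A\le\frac{\lambda^2}{C_1^2}.$$
Lemma 3.2 bounds the left side of $(*)$ by $(m-1)hg\le\tau_\eta(\lambda)$.

The quantity $\tau_\eta(\lambda)$ is nonincreasing in each bandwidth. By $(*)$ and Lemma 3.3, we have $|\hat f_{\eta_i\vee\eta'}-\hat f_{\eta'}|\le\lambda_i+2\beta(\eta_i)+\lambda_i\le4\lambda_i$ outside a set of measure at most $2\tau_{\eta'}(\lambda_i)$. So $\eta_i$ is admissible at level $i$, and $\tau_{\hat\eta_i}(\lambda_i)\le\tau_{\eta_i}(\lambda_i)$.

Using the admissibility of both pairs, then $(*)$ and Lemma 3.3, we obtain
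$$|\hat f_{\hat\eta_i}-f|\le|\hat f_{\hat\eta_i}-\hat f_{\eta_i\vee\hat\eta_i}|+|\hat f_{\eta_i\vee\hat\eta_i}-\hat f_{\eta_i}|+|\hat f_{\eta_i}-f|\le10\lambda_i$$
outside a set of measure at most $5\tau_{\eta_i}(\lambda_i)$.

Take a point that lies outside these sets for all $i\le j$. There $|\hat f_{\hat\eta_i}-\hat f_{\hat\eta_{i-1}}|\le30\lambda_i$ for $1\le i\le j$. By induction no truncation occurs up to level $j$, so $F_j=\hat f_{\hat\eta_j}$. The later steps move the value by at most $30\sum_{i>j}\lambda_i\le30\lambda_j$. Thus $|\tilde f-f|\le40\lambda_j$ at this point. ∎

**Proof of Theorem 3.3(i).** For $a>0$, the entropy of $\Theta_a$ satisfies $\log N(\varepsilon)\asymp\varepsilon^{-1/a}$ as $\varepsilon\to0$ (Kolmogorov and Tikhomirov, 1959). For $a=0$ we have $N(1/2)=1$. Taking $\varepsilon=h^{2a/(2a+1)}/2$ and $R=1$ gives, in both cases,

$$D(h)\le\log n+Ch^{-\alpha}.\tag{11}$$

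Let $M\ge1$ be a constant and $\rho\le M\lambda_*$. For large $n$, both $\log n$ and $\ell(\rho^s)$ are at most $\rho^{-\nu}$. The right side of (5) is then at most
$$C\min\big\{\rho^{-\nu-s},\ \ell(t)\rho^{-s}+\rho^{-\nu}/t\big\},$$
with $C$ free of $M$; the second entry is infinite when $t=0$. For large $M$, this is at most $n\rho^2$ at $\rho=M\Psi_n(t)$. So $\rho_n(t)\le M\Psi_n(t)$, and Theorem 3.2 applies. ∎

**Proof of Theorem 3.3(ii).** We use Fano's inequality in the following form (see Tsybakov, 2009, Chapter 2). For laws $P_0$ and $(P_v)_{v\in\mathcal V}$, and disjoint events $E_v$,
$$\min_vP_v^{\otimes n}(E_v)\le\frac{n\max_v\mathrm{KL}(P_v,P_0)+\log2}{\log\#\mathcal V}.$$

Suppose that some laws $P_v\in\mathcal P$ satisfy the following two conditions.

* (a) $\#\mathcal V\ge16$ and $n\,\mathrm{KL}(P_v,P_0)\le\frac14\log\#\mathcal V$ for all $v$.
* (b) For $v\ne v'$, there is $\theta$ such that the functions $f_\theta$ under $P_v$ and $P_{v'}$ differ by at least $2\delta$ on a subset of $Q_\theta$ of measure greater than $2t$.

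By (b), the events $\{q(F,t)<\delta\}$, computed with the targets of the different $P_v$, are disjoint. By (a), one of them has probability at most $1/2$ under its own law.

We give two such families. In both, $Z$ is uniform on $[-1/2,1/2]$. Under $P_0$, the response is uniform on $[-1,2]$ and independent of $X$. The constant $\varepsilon>0$ is small and does not depend on $n$ or $t$.

*First family: the cost of the directions.* Let $t_0\le1/200$, and put

$$\bar t=t\vee\lambda_*^s,\qquad\lambda=(n\bar t)^{-1/(2+\nu)}=\min\{\lambda_*,(nt)^{-1/(2+\nu)}\},$$
$$k=\lceil\lambda^{-\nu}\rceil,\qquad h=k^{-1/\alpha},\qquad g=\lambda^{1/b_2}.$$

Then $k\to\infty$ uniformly in $t$. Also $c\lambda^{1/b_1}\le h\le\lambda^{1/b_1}$ and $hg\le\bar t$. For large $n$ we can therefore choose $l_1\in[h,1/10]$ and $l_2\in[g,1]$ with $l_1l_2=20\bar t$. Define

$$u(z)=\min\{1,(2-2|z|/l_1)_+\}\cos^2(4z/h),\qquad w(y)=\sin(2\pi y/l_2)\,\mathbf 1_{[0,l_2]}(y).$$

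By the Varshamov–Gilbert bound, there is $\mathcal V\subset\{\pm1\}^k$ with $\#\mathcal V\ge e^{k/8}$ and pairwise Hamming distances at least $k/4$. Let $\xi_1,\dots,\xi_k$ be independent uniform signs, independent of $Z$. Put

$$X=Ze_0+\frac1{2\sqrt k}\sum_{j=1}^k\xi_je_j,\qquad\theta_v=e_0+\frac h2\sum_{j=1}^kv_je_j .$$

Then $\|X\|\le1$, and $\theta_v\in\Theta_a$ because $k^{2a+1}h^2=1$. Under $P_v$, let $Y$ given $X$ have the density $\frac13+\varepsilon\lambda\,u(\langle\theta_v,X\rangle)\,w(y)$ on $[-1,2]$.

We check that $P_v\in\mathcal P$. For any $\theta\in\Theta_a$, the difference $Z_\theta-Z$ is a function of $\xi$ bounded by $1/4$. So $Z_\theta$ has a density that is at most $1$, and equal to $1$ on $[-1/4,1/4]$. Since $[-1/10,1/10]\subset I_\theta\subset[-1/8,1/8]$, (A1) holds.

Given $Z_\theta=z\in[-1/4,1/4]$, the vector $\xi$ is still uniform. As $\langle\theta_v-\theta,X\rangle$ depends only on $\xi$, we get

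$$f_\theta(z,y)=\tfrac13+\varepsilon\lambda\,w(y)\,\mathbb E\,u\big(z+\langle\theta_v-\theta,X\rangle\big),\qquad|z|\le\tfrac14,\ y\in[-1,2].\tag{12}$$

The functions $u$ and $w$ are bounded by $1$, with Lipschitz constants at most $6/h$ and $2\pi/g$. Moreover $\lambda\le Ch^{b_1}$ and $\lambda=g^{b_2}$. So the Hölder condition in (A2) holds for small $\varepsilon$. The bound $f_\theta\le2$ is inherited from the density of $Y$ given $X$.

For (a), we bound the Kullback–Leibler divergence by the $\chi^2$ divergence:
$$n\,\mathrm{KL}(P_v,P_0)\le3n\varepsilon^2\lambda^2l_1l_2=60\varepsilon^2\lambda^{-\nu}\le60\varepsilon^2k.$$
So (a) holds for small $\varepsilon$ and large $n$.

For (b), take $\theta=\theta_v$. The variable $W=\langle\theta_{v'}-\theta_v,X\rangle$ is $h/(2\sqrt k)$ times a sum of at least $k/4$ independent signs. Since $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, for every $z$ we have
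$$\mathbb Eu(z+W)\le\tfrac12+\tfrac12\mathbb E\cos\big(8(z+W)/h\big)\le\tfrac12+\tfrac12\big(\cos(4/\sqrt k)\big)^{k/4}\le\tfrac12(1+e^{-2})<\tfrac35 .$$

On the other hand, $\cos^2(4z/h)\ge3/4$ on a third of each period, and whole periods cover at least half of $[-l_1/2,l_1/2]$. So $u\ge3/4$ on a subset of this interval of length at least $l_1/6$. Also $|w|\ge1/2$ on a set of length $2l_2/3$. By (12), the two targets differ by at least $3\varepsilon\lambda/40$ on a set of measure at least $l_1l_2/9>2t$.

This proves the lower bound $c\min\{\lambda_*,(nt)^{-1/(2+\nu)}\}$. It settles the case $t\le\lambda_*^s$, where $\Psi_n(t)=\lambda_*$.

*Second family: the cost of one direction.* Let $\lambda_*^s<t\le t_0$, and put
$$\lambda=(\ell(t)/n)^{1/(2+s)},\qquad h=\lambda^{1/b_1},\qquad g=\lambda^{1/b_2}.$$
Since $\ell(t)\le C\log n$, for large $n$ we have $\lambda\le\lambda_*$, and so $hg\le t$.

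Put $m=\lceil5t/(hg)\rceil\le6t/(hg)$ and $d=\lfloor1/(120t)\rfloor$. Choose $t_0$ so small that $d\ge16$ and $\log d\ge\ell(t)/2$. For large $n$, the rectangle $[0,1/10]\times[0,1]$ contains at least $1/(20hg)\ge md$ cells. Form $m$ groups of $d$ cells.

A word $v\in\{1,\dots,d\}^m$ selects one cell in each group. Let $u_v$ be the sum, over the selected cells, of the translates of
$$\sin(\pi z/h)\sin(2\pi y/g)\,\mathbf 1_{[0,h]\times[0,g]}(z,y).$$
Take $X=Ze_0$, so that $Z_\theta=Z$ for all $\theta\in\Theta_a$. Under $P_v$, let $Y$ given $Z=z$ have the density $\frac13+\varepsilon\lambda u_v(z,y)$ on $[-1,2]$. The function $u_v$ is bounded by $1$, with Lipschitz constants $\pi/h$ in $z$ and $2\pi/g$ in $y$. So $P_v\in\mathcal P$ for small $\varepsilon$.

A Hamming ball of radius $m/2$ contains at most $2^md^{m/2}$ words. A greedy choice therefore gives a set $\mathcal V$ with pairwise distances at least $m/2$ and $\#\mathcal V\ge(\sqrt d/2)^m\ge d^{m/4}\ge16$. Then $\log\#\mathcal V\ge m\ell(t)/8$, while
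$$n\,\mathrm{KL}(P_v,P_0)\le3n\varepsilon^2\lambda^2mhg=3\varepsilon^2m\ell(t).$$
So (a) holds for small $\varepsilon$.

For two distinct words of $\mathcal V$, at least $m$ cells are selected by exactly one of them. The targets differ by at least $\varepsilon\lambda/4$ on at least $4/9$ of each such cell. Since $4mhg/9>2t$, (b) holds.

This proves the lower bound $c(\ell(t)/n)^{1/(2+s)}$. The larger of the two lower bounds is at least $c\Psi_n(t)$. ∎

**Proof of Corollary 3.2.** The case $p=\infty$ is Theorem 3.3 with $t=0$. Let $p<\infty$. The infimum in the definition of $q$ is the decreasing rearrangement of $|F_\theta-f_\theta|$ at $t$, and $|Q_\theta|\le4B^2$. Hence

$$t\,q(F,t)^p\le\sup_{\theta\in\Theta}\|F_\theta-f_\theta\|_{L^p(Q_\theta)}^p\le4B^2\int_0^1q(F,t')^p\,dt'.$$

The left inequality, used with $t=t_0$ and with $t=\lambda_*^s$, gives the lower bound. For the upper bound,

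$$\int_0^1\Psi_n(t)^p\,dt\le\lambda_*^{p+s}+Cn^{-p/(2+s)}+C\int_{\lambda_*^s}^1(nt)^{-p/(2+\nu)}\,dt .$$

The last integral is $O(n^{-p/(2+\nu)})$ if $p<2+\nu$, $O(n^{-1}\log n)$ if $p=2+\nu$, and $O(\lambda_*^{p+s})$ if $p>2+\nu$. ∎

## References

Aït-Saïdi, A., Ferraty, F., Kassa, R., Vieu, P. (2008). Cross-validated estimations in the single-functional index model. *Statistics* 42, 475–494.

Attaoui, S., Laksaci, A., Ould Saïd, E. (2011). A note on the conditional density estimate in the single functional index model. *Statist. Probab. Lett.* 81, 45–53.

Boedihardjo, M. T. (2024). Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666.

Bouzebda, S. (2024). Uniform in number of neighbor consistency and weak convergence of k-nearest neighbor single index conditional processes and k-nearest neighbor single index conditional U-processes involving functional mixing data. *Symmetry* 16, 1576.

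Catoni, O., Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

Ferraty, F., Laksaci, A., Tadj, A., Vieu, P. (2010). Rate of uniform consistency for nonparametric estimates with functional variables. *J. Statist. Plann. Inference* 140, 335–352.

Ferraty, F., Peuch, A., Vieu, P. (2003). Modèle à indice fonctionnel simple. *C. R. Math. Acad. Sci. Paris* 336, 1025–1028.

Goldenshluger, A., Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* 39, 1608–1632.

Kadiri, N., Meghnafi, M., Rabhi, A. (2022). Strong uniform consistency rates of conditional density estimation in the single functional index model for functional data under random censorship. *REVSTAT* 20, 221–249.

Kerkyacharian, G., Lepski, O., Picard, D. (2001). Nonlinear estimation in anisotropic multi-index denoising. *Probab. Theory Related Fields* 121, 137–170.

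Kolmogorov, A. N., Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14(2), 3–86.

Langford, J., Shawe-Taylor, J. (2002). PAC-Bayes and margins. *Advances in Neural Information Processing Systems* 15.

Lemire Paquin, A., Chaib-Draa, B., Giguère, P. (2026). Smoothness-based derandomization of PAC-Bayes bounds. arXiv:2606.19105.

Maillard, G. (2025). A model-based approach to density estimation in sup-norm. arXiv:2506.20239.

Mekki, S. D., Kadiri, N., Rabhi, A. (2021). Asymptotic properties of the semi-parametric estimators of the conditional density for functional data in the single index model with missing data at random. *Statistica* 81(4).

Novo, S., Aneiros, G., Vieu, P. (2019). Automatic and location-adaptive estimation in functional single-index regression. *J. Nonparametr. Stat.* 31, 364–392.

Schmidt-Hieber, J. (2015). On an estimator achieving the adaptive rate in nonparametric regression under $L^p$-loss for all $1\le p\le\infty$. arXiv:1303.3118.

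Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
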